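# BOX CONSTRAINTS AND SHARP STABILITY RATES FOR AN ELLIPTIC CAUCHY PROBLEM WITH TWO-VALUED BOUNDARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet boundary control formulation of the elliptic Cauchy problem in three dimensions, with pointwise bounds on the control. The exact control is assumed to take only the two extreme values, on sets separated by a semianalytic interface. The interface stays away from the accessible boundary, and the boundary and the coefficients are analytic near it. Competing controls need only satisfy the bounds. We prove a dichotomy for the worst $L^1$ error at noise level $\delta$. It is of Hölder type if the interface has no corner, and otherwise it lies between two functions of the form $\exp(-c\sqrt{\log(1/\delta)})$. For the Laplace equation and a polygon on a flat inaccessible boundary, it equals $\exp(-(2\sqrt2+o(1))\sqrt{\log(1/\delta)})$, whatever the polygon. We deduce error bounds for the constrained control problem and its finite element approximation that contain no negative power of the Tikhonov parameter. Without the constraints, the error decreases at best logarithmically in that parameter.

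*2020 Mathematics Subject Classification.* Primary: 35R25, 49J20; Secondary: 65N21, 44A60.

*Key words and phrases.* Cauchy problem, PDE-constrained optimal control, box constraints, conditional stability, Monge–Ampère equation.

## 1. Introduction

In the Cauchy problem for an elliptic equation, the values and the flux of a solution are measured on one part of the boundary, and its values on the other part are sought. It is a standard model of nondestructive testing. Let $\Omega\subset\mathbb R^3$ be a bounded domain which is a convex polyhedron or of class $C^2$, and let

$$Ay=-\sum_{i,j=1}^3\partial_i(a_{ij}\partial_jy)+a_0y,$$

where

- the matrix $(a_{ij})$ is symmetric, Lipschitz and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$;
- $\Gamma=\partial\Omega=\Gamma_1\cup\Gamma_2$, the sets $\Gamma_1,\Gamma_2$ are closures of disjoint nonempty relatively open sets, and $\Gamma_1\cap\Gamma_2$ has surface measure zero.

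The model problem is

$$Ay=f\ \text{ in }\Omega,\qquad y=g_D,\quad \partial_{n_A}y=g_N\ \text{ on }\Gamma_1. \tag{1}$$

Chang, Gong, Sun and Yan [7] take $u=y|_{\Gamma_2}$ as a control, interpret the state equation in the very weak sense, and minimize

$$J^\epsilon=\frac12\int_{\Gamma_1}(y-g_D)^2ds+\frac\epsilon2\int_{\Gamma_2}u^2ds. \tag{2}$$

They propose two admissible sets. One is $L^2(\Gamma_2)$. The other is of bilateral obstacle type, and we take it to be

$$U_{ad}=\{u\in L^2(\Gamma_2):0\le u\le1\text{ a.e.}\}. \tag{3}$$

Their convergence results carry no rates, and they leave open how $\epsilon$ should be coupled with the mesh size. Our question is how much accuracy the bounds (3) provide.

The related literature falls into three groups. For general solutions, stability is of Hölder type in the interior and logarithmic up to $\Gamma_2$ [1]. Hölder estimates also reach boundary portions on which a homogeneous condition is known [13], and interior Hölder rates for finite element methods are proved in [6, 15].

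In the second group the unknown is restricted a priori. Finite dimensional families give Lipschitz stability [5], provided every competitor belongs to the family. Level set methods treat two-valued unknowns [14], at the price of convexity.

The third group uses bounds. Algebraic rates for bang-bang controls are known under assumptions on an adjoint state or a source element that determines the control [8, 22]. The same duality is classical in the $L$-problem of moments [12, 20], and sign conditions on analytic boundaries give qualitative uniqueness theorems [2, 4]. For (1), however, the optimal adjoint state vanishes when the data are exact and $\epsilon=0$. Moreover, in an analytic setting every adjoint flux is analytic, so its sign cannot describe even a polygon.

We consider an exact control $\bar u=1_E$. Let $\omega(\delta)$ be the largest $L^1(\Gamma_2)$ distance from $\bar u$ to an arbitrary element of $U_{ad}$ that fits the Cauchy data up to $\delta$. We assume that $E$ is semianalytic, that its interface is nonempty and disjoint from $\Gamma_1$, and that $\Gamma$ and the coefficients are analytic near the interface. A *corner* is a point of the interface near which $E$ cannot be described by a single analytic inequality. Theorems 3.3 and 4.5 show that, for small $\delta$,

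$$c\,\delta^{1/2}\le\omega(\delta)\le C\delta^\gamma\qquad\text{if there is no corner}, \tag{4}$$

$$e^{-C\sqrt{\log(1/\delta)}}\le\omega(\delta)\le e^{-c\sqrt{\log(1/\delta)}}\qquad\text{if there is a corner}. \tag{5}$$

In both cases $\omega$ decays faster than every power of $1/\log(1/\delta)$. We do not identify the best exponents in this generality. If $A=-\Delta$, $\Gamma_2$ is flat and $E$ is a polygon, Theorem 5.2 gives the exact law

$$\lim_{\delta\to0}\frac{\log(1/\omega(\delta))}{\sqrt{\log(1/\delta)}}=2\sqrt2 . \tag{6}$$

The limit depends neither on $\Omega$ nor on the number or the angles of the vertices.

The upper bound in (5) uses Newman's approximation of the sign function [17], combined as in Beigel, Reingold and Spielman [3]. The degree needed to represent a quadrant by the sign of a polynomial was studied by Sherstov [21]. Here the decisive quantity is the size of the polynomial, including its size where the sign is wrong.

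The constant in (6) comes from the equation $\det D^2V=\pi^{-2}1_{\{V>0\}}$. The density $\pi^{-2}$ is that of the amoeba inequality of Passare and Rullgård [18]. We reach it through a theta identity known from Perelomov's work [19]. The matching polynomials are products over roots of unity of the kind used for dimer models [11]. What we need from these subjects is proved below.

Section 2 reformulates the problem. Sections 3 and 4 contain the upper and lower bounds, and Section 5 proves (6). Section 6 applies the results to the control problem and its discretization.

**Some notations.** We write $\|\cdot\|_{m,G}$ for the $H^m(G)$ norm, $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for $L^2$ products in $\Omega$ and on the boundary, and $a(\cdot,\cdot)$ for the bilinear form of $A$. The space $H^1_{\Gamma_2}$ consists of the $H^1(\Omega)$ functions vanishing on $\Gamma_2$, and $t_\pm=\max(\pm t,0)$. The positive constants $c,C,\gamma$ may change from line to line, and $\delta$ is always small. Finally, $\sigma_0(\xi,\eta)$ equals $1$ if $\xi,\eta>0$, and $-1$ otherwise.

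## 2. Problem reformulation

Let $W=\{w\in H^2(\Omega):w=0\text{ on }\Gamma_2\}$. For $f\in L^2(\Omega)$ and $g_N\in L^2(\Gamma_1)$, a *state* is a pair $(y,g)\in L^2(\Omega)\times L^2(\Gamma)$ such that

$$(y,Aw)+\langle g,\partial_{n_A}w\rangle_\Gamma=(f,w)+\langle g_N,w\rangle_{\Gamma_1}\qquad\forall\,w\in W. \tag{7}$$

Its control is $u=g|_{\Gamma_2}$, and it solves (1) if $g=g_D$ on $\Gamma_1$. By Green's formula, every weak $H^1$ solution, together with its trace, is a state.

We include the trace among the unknowns because the mixed problem generally lacks $H^2$ regularity where $\Gamma_1$ meets $\Gamma_2$. We use only that $A:H^2\cap H_0^1\to L^2$ is an isomorphism [9]. Choosing $Aw=y$ in (7) gives $\|y\|_{0,\Omega}\le C(\|f\|_{0,\Omega}+\|g\|_{0,\Gamma})$.

For $(v,z)\in L^2(\Omega)\times L^2(\Gamma_2)$, we measure the Cauchy data by

$$\mathcal R(v,z)=\sup_{w\in W,\ \|w\|_{2,\Omega}\le1}\big|(v,Aw)+\langle z,\partial_{n_A}w\rangle_{\Gamma_2}\big|. \tag{8}$$

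If $(v,z)$ is the difference of two solutions of (1), then $\mathcal R(v,z)$ is bounded by a constant times the $L^2$ distance of their data $f,g_D,g_N$. Call $(v,z)$ *admissible* if $\bar u+z\in U_{ad}$ and $\mathcal R(v,z)\le\delta$. The modulus of stability at $\bar u$ is

$$\omega(\delta)=\sup\{\|z\|_{L^1(\Gamma_2)}:(v,z)\text{ is admissible}\}. \tag{9}$$

**Remark 1.** Suppose that $\kappa\le\bar u\le1-\kappa$ on a set $K$ of positive measure, where $\kappa>0$. There is a weakly null sequence with $|z_n|=\kappa1_K$. Since $\partial_{n_A}:W\to L^2(\Gamma)$ is compact, $\mathcal R(0,z_n)\to0$. Hence $\omega(\delta)$ can tend to zero only if $\bar u$ takes just the values $0$ and $1$.

From now on $\bar u=1_E$ and $\sigma=1-2\bar u$, so the constraint reads $0\le\sigma z\le1$. Let $\Gamma_\pm$ be the relatively open set of points of $\Gamma_2$ near which $\sigma=\pm1$ a.e. The *interface* is $\Sigma=\Gamma_2\setminus(\Gamma_+\cup\Gamma_-)$. Let $\Gamma_a$ be the set of points of $\Gamma\setminus\Gamma_1$ near which $\Gamma$ and the coefficients are real analytic. We use the following hypothesis.

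**(H)** We have $\emptyset\ne\Sigma\subset\Gamma_a$. Near each point of $\Sigma$ there are nonzero real analytic functions $\phi_1,\dots,\phi_m$ on $\Gamma$ and a map $\mathcal F:\{\pm1\}^m\to\{\pm1\}$ such that $\sigma=\mathcal F(\operatorname{sgn}\phi_1,\dots,\operatorname{sgn}\phi_m)$ a.e.

A point of $\Sigma$ is a *corner* if no such representation has $m=1$. It is a *transversal corner* if $\sigma=\pm\sigma_0$ in some analytic coordinates centered there. Points of smooth analytic arcs, crossings $\{\xi\eta>0\}$ and cusps $\{\xi^3>\eta^2\}$ are not corners.

For $x\in\Gamma_a$, let $\mathcal B(x,\varrho)$ be the part of the local complexification of $\Gamma$ within distance $\varrho$ of $x$. For each small $\varrho$ there is $\varrho'\in(0,\varrho)$ such that the following classical facts hold, uniformly on compact subsets of $\Gamma_a$.

**(F1)** (Linear Cauchy–Kovalevskaya theorem [10, Section 9.4].) If $q$ is holomorphic and $|q|\le1$ on $\mathcal B(x,\varrho)$, then the problem $Ap=0$, $p|_\Gamma=0$, $\partial_{n_A}p=q$ has a unique analytic solution in the real ball $B(x,\varrho')$, and $\|p\|_{C^2}\le C$.

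**(F2)** (Analytic boundary regularity [16].) If $p\in H^1(\Omega\cap B(x,\varrho))$ satisfies $Ap=0$ and $p|_\Gamma=0$, then $p$ is analytic up to $\Gamma$. Its flux extends holomorphically to $\mathcal B(x,\varrho')$, where it is bounded by $C\|p\|_{H^1}$.

**Lemma 2.1.** *Every admissible pair satisfies $\|v\|_{0,\Omega}\le C$. For each compact $K\subset\overline\Omega\setminus\Gamma_2$ there are $C,\gamma>0$ such that $\|v\|_{0,K}\le C\delta^\gamma$.*

*Proof.* For the first claim, take $w\in H^2\cap H_0^1$ with $Aw=v$ in (8). For the second we follow [15]. Extend the coefficients, keeping their properties, to a ball $B\supset\overline\Omega$, and extend $v$ by zero. The component $\widetilde\Omega$ of $B\setminus\Gamma_2$ containing $\Omega$ contains $K$ and a ball $B_0$ outside $\overline\Omega$. For $w\in C_c^\infty(\widetilde\Omega)$,

$$|(v,Aw)|\le\delta\|w\|_{2,\Omega}\le C\delta\|Aw\|_{0,\widetilde\Omega}.$$

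The Hahn–Banach theorem gives $v_1$ with $\|v_1\|_{0,\widetilde\Omega}\le C\delta$ and $A(v-v_1)=0$ in $\widetilde\Omega$. The function $v-v_1$ is locally $H^2$ by elliptic regularity, bounded in $L^2(\widetilde\Omega)$, and $O(\delta)$ in $L^2(B_0)$. Interior propagation of smallness [1, Theorem 5.1] gives $\|v-v_1\|_{0,K}\le C\delta^\gamma$. □

## 3. Stability estimates

### 3.1. Localization

We first show that local solutions can be used as test functions, up to an exponentially small error.

**Lemma 3.1.** *Let $O$ be either a small ball centered on $\Gamma_a$ or a ball containing $\overline\Omega$, and let $\mathcal V$ be a neighborhood of $\Gamma_2$. Let $\theta\in C_c^\infty(O)$ satisfy $0\le\theta\le1$ and $S:=\Gamma_2\cap\operatorname{supp}\nabla\theta\subset\Gamma_a$. Put $\theta_\lambda=\theta*(\lambda/\pi)^{3/2}e^{-\lambda|x|^2}$ for $\lambda\ge1$. If $p\in H^2(\Omega\cap O)$ vanishes on $\Gamma_2\cap O$ and $Ap=0$ in $\Omega\cap O\cap\mathcal V$, then every admissible pair satisfies*

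$$\Big|\int_{\Gamma_2\cap O}z\,\theta_\lambda\,\partial_{n_A}p\,ds\Big|\le C\|p\|_{2,\Omega\cap O}\big(e^{-c\lambda}+e^{C\lambda}\delta^\gamma\big), \tag{10}$$

*with constants independent of $p$ and $\lambda$.*

*Proof.* Normalize $\|p\|_{2,\Omega\cap O}=1$ and put $q=\partial_{n_A}p$. All neighborhoods below are independent of $p$ and $\lambda$.

The function $\theta_\lambda$ is entire, and $|\theta_\lambda(x+ix')|\le e^{\lambda|x'|^2}$. By (F2) and (F1), in a neighborhood of $S$ there is a solution $p_\lambda$ with zero trace, flux $\theta_\lambda q$ and $C^2$ norm at most $Ce^{C\lambda}$. Shrink this neighborhood so that its closure lies in $O\cap\mathcal V$ and meets $\Gamma$ only in $\Gamma_a$. Fix a cutoff $\chi$ supported there and equal to $1$ near $S$. Then

$$w=\chi p_\lambda+(1-\chi)\theta p$$

belongs to $W$, satisfies $\|w\|_{2,\Omega}\le Ce^{C\lambda}$, and

$$Aw=[A,\chi](p_\lambda-\theta p)+(1-\chi)A(\theta p).$$

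The compact set $S'=\Gamma_2\cap\operatorname{supp}(1-\chi)$ is disjoint from $\operatorname{supp}\nabla\theta$. Hence there is $\varrho>0$ such that $\theta$ is constant on $B(x,2\varrho)$ for every $x\in S'$. In particular, $(1-\chi)A(\theta p)$ vanishes near $\Gamma_2$.

The Gaussian tail estimate gives $|\theta_\lambda-\theta(x)|\le Ce^{-c\lambda}$ on the complex ball of radius $\varrho/2$ about each such $x$. By (F1), the solution $p_\lambda-\theta p$ is therefore $O(e^{-c\lambda})$ in $C^2$ near $S'\cap\operatorname{supp}\chi$.

Thus $|Aw|\le Ce^{-c\lambda}$ near $\Gamma_2$. Lemma 2.1 now bounds $(v,Aw)$ by the right side of (10), and (8) gives the same bound for $\langle z,\partial_{n_A}w\rangle_{\Gamma_2}$. Finally, $\partial_{n_A}w=(\chi\theta_\lambda+(1-\chi)\theta)q$ differs from $\theta_\lambda q$ by at most $Ce^{-c\lambda}|q|$ on $\Gamma_2\cap O$, and it vanishes on $\Gamma_2\setminus O$. □

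We always take $\lambda$ to be a small multiple of $\log(1/\delta)$. The last factor in (10) is then bounded by a positive power of $\delta$.

**Lemma 3.2.** *Assume $\Sigma\subset\Gamma_a$, and let $(v,z)$ be admissible.*

*(i) For each compact $K\subset\Gamma_2\setminus\Sigma$ we have $\|z\|_{L^1(K)}\le C\delta^\gamma$.*

*(ii) For $x_0\in\Sigma$ and small $\varrho$ there are $r,\gamma,C>0$ such that*

$$\|z\|_{L^1(\Gamma\cap B(x_0,r))}\le2\int_{\Gamma\cap B(x_0,\varrho)}(1-\sigma q)_+\,ds+C\delta^\gamma \tag{11}$$

*whenever $q$ is real on $\Gamma$, holomorphic on $\mathcal B(x_0,\varrho)$, and bounded there by $\delta^{-\gamma}$.*

*Proof.* (i) Enlarge $K$ so that it contains $\Gamma_2\setminus\Gamma_a$. We treat the compact set $K_+=K\cap\Gamma_+$, the other part being symmetric. Choose $\theta=1$ near $K_+$ and $\theta=0$ near $\Gamma_2\setminus\Gamma_+$, so that $S\subset\Gamma_a$. Let $p\in H^2\cap H_0^1$ be such that $Ap$ is a nonzero nonnegative function in $C_c^\infty(\Omega)$, and put $k=-\partial_{n_A}p\ge0$.

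We have $z\ge0$ on $\Gamma_+$, $\theta_\lambda\ge1/2$ on $K_+$, and $\theta_\lambda\le Ce^{-c\lambda}$ on $\Gamma_2\setminus\Gamma_+$. Hence (10) gives $\int_{K_+}k|z|\,ds\le C\delta^\gamma$.

In a $C^2$ domain, $k\ge c$ by Hopf's lemma. In a convex polyhedron, a boundary point at distance $d$ from the edges is touched by an interior ball of radius $cd$. A Harnack chain gives $p\ge cd^C$ on the concentric ball of half that radius, and Hopf's barrier then gives $k\ge cd^C$. In either case $|\{k\le t\}|\le Ct^c$, so

$$\|z\|_{L^1(K_+)}\le Ct^c+C\delta^\gamma/t.$$

Take $t=\delta^{\gamma/2}$.

(ii) Apply (10) to the solution given by (F1), with $\theta=1$ on $B(x_0,2r)$. If $\gamma$ is small enough, then $|\int z\theta_\lambda q\,ds|\le C\delta^\gamma$. Since $|z|=\sigma z\le1$, we have

$$|z|\le zq+(1-\sigma q)_+ .$$

Multiply by $\theta_\lambda$ and integrate. As $0\le\theta_\lambda\le1$, and $\theta_\lambda\ge1/2$ on $B(x_0,r)$, we obtain (11). □

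### 3.2. Semianalytic interfaces

**Theorem 3.3.** *Under (H),*

$$\omega(\delta)\le Ce^{-c\sqrt{\log(1/\delta)}}.$$

*If $\Sigma$ has no corner, then $\omega(\delta)\le C\delta^\gamma$.*

*Proof.* By compactness and Lemma 3.2, it suffices to find a suitable $q$ at each $x_0\in\Sigma$. Normalize $|\phi_j|\le1$ on $\mathcal B(x_0,\varrho)$ and put $\Pi=\phi_1\cdots\phi_m$. By Weierstrass preparation, the real sublevel sets satisfy $|\{|\Pi|\le t\}|\le Ct^c$.

If $x_0$ is not a corner, we may assume $m=1$ and $\sigma=\operatorname{sgn}\phi_1$. The choice $q=\delta^{-\gamma}\phi_1$ makes the integral in (11) at most $C\delta^{c\gamma}$.

In general, fix an even integer $M$ with $2m\,3^{-M}\le1/2$, and set

$$T(t)=\prod_{i=0}^{2n}(1+2^it)^M,\qquad T^\pm(t)=\frac{T(t)\pm T(-t)}2,\qquad R=\frac{T^-}{T^+}.$$

On the real line, $T^+\ge1$ and $|R|\le1$. If $4^{-n}\le t\le1$, some $2^it$ lies in $[1,2]$, so $T(-t)\le3^{-M}T(t)$. Therefore

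$$|R(t)-\operatorname{sgn}t|\le2\cdot3^{-M}\qquad(4^{-n}\le|t|\le1).$$

Extend $\mathcal F$ to a polynomial that is affine in each variable. On $[-1,1]^m$ it is $1$-Lipschitz in each variable. Consequently

$$q_1=2\,\mathcal F\big(R(\phi_1),\dots,R(\phi_m)\big)\prod_jT^+(\phi_j)$$

satisfies $\sigma q_1\ge1$ at real points where $|\Pi|\ge4^{-n}$. It is a polynomial in the $\phi_j$, and $|q_1|\le2^{Nn^2}$ on $\mathcal B(x_0,\varrho)$ for a fixed integer $N$.

The function $q_1$ may be large where its sign is wrong. To suppress it there, put

$$q=(2^n\Pi)^{2Nn}q_1 .$$

Then $|q|\le2^{3Nn^2}$ on $\mathcal B(x_0,\varrho)$. At real points,

$$\sigma q\ge1\ \text{ if }|\Pi|\ge2^{-n},\qquad \sigma q\ge0\ \text{ if }|\Pi|\ge4^{-n},\qquad |q|\le1\ \text{ if }|\Pi|<4^{-n}.$$

The integral in (11) is thus at most $2|\{|\Pi|<2^{-n}\}|\le C2^{-cn}$. Choose the largest $n$ with $2^{3Nn^2}\le\delta^{-\gamma}$. □

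## 4. Instability at a corner

### 4.1. The quadrant

A holomorphic function with the sign pattern $\sigma_0$ must grow at a definite rate.

**Lemma 4.1.** *Let $F$ be holomorphic on $(\mathbb C\setminus\{0\})^2$, with $\sigma_0F\ge0$ at real points. Suppose that*

$$\log|F(\xi,\eta)|\le\tfrac12\,\ell\cdot G\ell+C|\ell|+C,\qquad \ell=(\log|\xi|,\log|\eta|), \tag{12}$$

*where $G$ is a real symmetric matrix with $\det G<\pi^{-2}$. Then $F\equiv0$.*

*Proof.* Choose $\tau>0$ such that $G+\tau I$ is positive definite with determinant $\pi^{-2}$, and let $H$ be its inverse. For $k\in\mathbb Z^2$ put $\varepsilon(k)=(-1)^{k_1k_2+k_1+k_2}$. This equals $1$ exactly when $k\in(2\mathbb Z)^2$.

The matrix $\pi^2H^{-1}$ is conjugate to $H$ by a rotation through a right angle. Poisson summation therefore gives

$$\sum_ke^{-k\cdot Hk/2}=2\sum_ke^{-2\pi^2k\cdot H^{-1}k}=2\sum_ke^{-2k\cdot Hk}.$$

Equivalently, $\sum_k\varepsilon(k)e^{-k\cdot Hk/2}=0$.

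Define the real points

$$X_k=\big((-1)^{k_2}e^{(Hk)_1},\ (-1)^{k_1}e^{(Hk)_2}\big),$$

for which $\sigma_0(X_k)=\varepsilon(k)$. We claim that

$$\sum_k\sigma_0(X_k)F(X_k)\,e^{-k\cdot Hk/2}=0 . \tag{13}$$

Note that $\varepsilon(k-j)=\varepsilon(k)\varepsilon(j)(-1)^{j_1k_2+j_2k_1}$. For the monomial $\xi^{j_1}\eta^{j_2}$ with $j\in\mathbb Z^2$, the sum in (13) is thus

$$\varepsilon(j)\,e^{j\cdot Hj/2}\sum_k\varepsilon(k-j)\,e^{-(k-j)\cdot H(k-j)/2}=0.$$

By Cauchy's inequalities, the sum of the absolute values of the Laurent terms of $F$ also obeys (12), with a larger $C$. The resulting double series in (13) is dominated by $C\sum_ke^{-\tau|Hk|^2/2+C|k|}$, which proves the claim.

All terms of (13) are nonnegative, so $F(1,1)=0$. The same argument applies to $F(\lambda_1\xi,\lambda_2\eta)$ for any $\lambda_1,\lambda_2>0$. Hence $F$ vanishes on the positive quadrant, and therefore identically. □

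Let $Q=[-\frac12,\frac12]^2$. Let $\mathcal H_L$ be the set of holomorphic functions on the unit bidisc that are real at real points and bounded by $e^L$.

**Lemma 4.2.** *Let $\mu\ge0$ and $\nu>\sqrt{8(\mu+1)}$. For all large $L$ and all $q\in\mathcal H_L$,*

$$\int_Q|\xi|^\mu(1-\sigma_0q)_+\,d\xi\,d\eta\ge e^{-\nu\sqrt L}. \tag{14}$$

*Proof.* *Step 1. A barrier.* The assumption on $\nu$ allows us to choose $t^*\in(0,\infty)^2$ with

$$(\mu+1)t_1^*+t_2^*<\nu,\qquad r_*:=t_1^*t_2^*>2 .$$

We have $\int_0^{r_*}\sqrt{(r_*-r)/r}\,dr=\pi r_*/2>\pi$. By slightly reducing $\sqrt{(r_*-r)_+}$ and rounding it off near $r_*$, we obtain a nonnegative $C^1$ function $\beta$ such that

$$\beta=0\text{ on }[r_*,\infty),\qquad -(\beta^2)'<1,\qquad \frac1\pi\int_0^\infty\frac{\beta(r)}{\sqrt r}\,dr>\kappa$$

for some $\kappa>1$. On $(0,\infty)^2$ define

$$V_0(t)=\frac1\pi\int_{t_1t_2}^\infty\frac{\beta(r)}{\sqrt r}\,dr .$$

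The Hessian determinant of a function $\varphi(t_1t_2)$ is $-(r\varphi'(r)^2)'$ at $r=t_1t_2$. Hence $\det D^2V_0=-\pi^{-2}(\beta^2)'<\pi^{-2}$.

Let $\chi\ge0$ be smooth, zero on $[0,t_1^*+t_2^*]$, and affine with positive slope for large arguments. Put $V=V_0+\tau\chi(t_1+t_2)$ with $\tau>0$. The product $t_1t_2$ is bounded away from zero on $\{V_0\le\kappa\}$. Thus $\mathcal K=\{V\le\kappa\}$ is compact in the open quadrant.

Within $\{V_0\le\kappa\}$, the Hessians of $V$ and $V_0$ differ only on a compact set independent of $\tau$. For small $\tau$ we therefore have

$$V\in C^2,\qquad V\ge0,\qquad V(t^*)=0,\qquad \det D^2V<\pi^{-2}\ \text{ on }\mathcal K .$$

*Step 2. A touching point.* Suppose that (14) fails for functions $q=q_L$ along a sequence $L\to\infty$. Let $M(t)$ be the maximum of $|q|$ on the torus $|\xi|=e^{-\sqrt Lt_1}$, $|\eta|=e^{-\sqrt Lt_2}$, and put

$$m(t)=\log M(t)+\sqrt L\,\big(\nu-(\mu+1)t_1-t_2\big).$$

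For large $L$ we have $m<\kappa L$ everywhere.

The real rectangle $|\xi|\le e^{-\sqrt Lt_1^*}$, $|\eta|\le e^{-\sqrt Lt_2^*}$ has weighted measure larger than $2e^{-\nu\sqrt L}$. Hence $|q|\ge1/2$ somewhere in it. The maximum principle gives $M(t^*)\ge1/2$, so $m(t^*)\ge c\sqrt L$.

Since $m-LV<0$ outside $\mathcal K$, this function attains its maximum at a point $t^L\in\mathcal K$, and

$$m(t^L)\ge LV(t^L)+c\sqrt L . \tag{15}$$

Passing to a subsequence, we assume $t^L\to t^\infty\in\mathcal K$.

*Step 3. Rescaling.* Put $\xi_L=e^{-\sqrt Lt_1^L}$ and $\eta_L=e^{-\sqrt Lt_2^L}$. Choose $j\in(2\mathbb Z)^2$ nearest to $-\sqrt L\,\nabla V(t^L)$, and define

$$F_L(\xi,\eta)=\frac{q(\xi_L\xi,\eta_L\eta)}{M(t^L)\,\xi^{j_1}\eta^{j_2}} .$$

The maximum of $|F_L|$ on the unit torus is $1$. Compare $m-LV$ at $t^L-\ell/\sqrt L$ and at $t^L$, and apply Taylor's formula to $V$. Locally uniformly in $\ell$, this gives

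$$\log|F_L|\le\tfrac12\,\ell\cdot D^2V(t^\infty)\ell+C|\ell|+o(1).$$

By Montel's theorem, a subsequence converges to a nonzero function $F$ that satisfies (12) with $G=D^2V(t^\infty)$.

Let $K\subset(\mathbb R\setminus\{0\})^2$ be compact. Since $j_1,j_2$ are even, the failure of (14) yields, after a change of variables,

$$\int_K|\xi|^\mu(\sigma_0F_L)_-\,d\xi\,d\eta\le\exp\big(C_K|j|-m(t^L)\big).$$

If $V(t^\infty)>0$, then $m(t^L)\ge cL$ by (15), whereas $|j|=O(\sqrt L)$. If $V(t^\infty)=0$, then $\nabla V(t^\infty)=0$. In that case $|j|=o(\sqrt L)$, whereas $m(t^L)\ge c\sqrt L$.

In both cases the right side tends to zero. Hence $\sigma_0F\ge0$, which contradicts Lemma 4.1. □

### 4.2. Perturbations with small Cauchy data

Given $x_0\in\Gamma_a$ and $\varrho$, let $\|z\|_*$ be the supremum of $|\int zq\,ds|$ over the holomorphic functions $q$ on $\mathcal B(x_0,\varrho)$ that are real on $\Gamma$ and bounded by $1$.

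**Lemma 4.3.** *For $x_0\in\Gamma_a$ and small $\varrho$, every bounded $z$ supported in $\Gamma\cap B(x_0,\varrho/2)$ is the control of a state $(v,g)$ with $f=0$, $g_N=0$ and $\|g\|_{0,\Gamma_1}\le C\|z\|_*$. In particular, $\mathcal R(v,z)\le C\|z\|_*$.*

*Proof.* First let $z$ be smooth and compactly supported in $\Gamma\cap B(x_0,\varrho)$, and let $\tilde z$ be an extension supported near $x_0$. Let $v\in\tilde z+H^1_{\Gamma_2}$ be the weak solution of the mixed problem with $f=0$ and $g_N=0$.

For $\varphi\in L^2(\Gamma_1)$, let $p\in H^1_{\Gamma_2}$ solve $a(w,p)=\langle\varphi,w\rangle_{\Gamma_1}$ for all $w\in H^1_{\Gamma_2}$. Then

$$\langle\varphi,v\rangle_{\Gamma_1}=a(v-\tilde z,p)=-a(\tilde z,p)=-\langle z,\partial_{n_A}p\rangle_{\Gamma_2}.$$

By (F2), applied on a fixed larger ball, the last term is at most $C\|z\|_*\|\varphi\|_{0,\Gamma_1}$ in modulus.

For general $z$, approximate in $L^2(\Gamma_2)$. Since $\|z\|_*\le C\|z\|_{0,\Gamma_2}$, the states converge in $L^2(\Omega)\times L^2(\Gamma)$, and (7) passes to the limit. □

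**Lemma 4.4.** *Under (H), $\sigma$ jumps across some smooth analytic arc. If $x_0$ is a corner, there are $\mu\ge0$ and an analytic germ $\Phi:(\mathbb R^2,0)\to(\Gamma,x_0)$ such that $\sigma\circ\Phi=\pm\sigma_0$ a.e. The map $\Phi$ is injective on $\{\xi>0\}$ and on $\{\xi<0\}$, and its Jacobian is comparable to $|\xi|^\mu$. At a transversal corner one can take $\mu=0$.*

*Proof.* The last statement holds by definition. For the others, work in a chart centered at $x_0\in\Sigma$. After factorization, we may assume that the $\phi_j$ are distinct irreducible real germs. We discard those that have no real zero near the origin other than the origin itself, since they have constant sign.

By the real Puiseux theorem, each remaining zero set is the image of an injective analytic curve and consists of two half-branches. These curves meet only at the origin. Away from the origin, $\nabla\phi_j\ne0$ on the $j$th curve, so $\phi_j$ changes sign across both of its half-branches. Since $x_0\in\Sigma$, the function $\sigma$ jumps across at least one half-branch.

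Suppose that, for every $j$, it jumps across both half-branches or across neither. Then $\sigma$ is, up to a constant sign, the sign of the product of those $\phi_j$ for which it jumps. So at a corner there is a curve $\zeta(\xi)$, belonging to $\phi_1$ say, such that $\sigma$ jumps across exactly one of its halves.

We may assume $\zeta_1\not\equiv0$. Differentiating $\phi_1\circ\zeta=0$ then shows that $\partial_2\phi_1\circ\zeta\not\equiv0$. Put

$$\Phi(\xi,\eta)=\big(\zeta_1(\xi),\ \zeta_2(\xi)+\xi^M\eta\big),$$

where $M$ exceeds the vanishing orders of $\partial_2\phi_1\circ\zeta$ and of all $\phi_j\circ\zeta$ with $j\ne1$. Each $\phi_j\circ\Phi$ is a monomial times a nonvanishing function. Thus $\sigma\circ\Phi$ is constant on each quadrant near the origin.

It jumps across exactly one half of the $\xi$-axis, so it takes one value on exactly three quadrants. Reflections of the variables reduce it to $\pm\sigma_0$. The Jacobian is $\zeta_1'(\xi)\xi^M$, and $\zeta_1$ is strictly monotone on each side of $0$. This gives the remaining assertions. □

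**Theorem 4.5.** *Under (H), the following bounds hold for all sufficiently small $\delta$.*

*(i) $\omega(\delta)\ge c\,\delta^{1/2}$.*

*(ii) If $\Sigma$ has a corner, then $\omega(\delta)\ge e^{-C\sqrt{\log(1/\delta)}}$.*

*(iii) If $\Sigma$ has a transversal corner, then any $C>2\sqrt2$ is allowed in (ii).*

*Each bound is realized by a perturbation that leaves $f,g_N$ unchanged and changes $g_D$ by at most $\delta$ in $L^2(\Gamma_1)$.*

*Proof.* (i) At a smooth point of the interface, choose analytic coordinates in which $\sigma=\operatorname{sgn}\eta$. Let $z=\sigma1_{\{|\xi|<r,\ |\eta|<t\}}$, with $r$ fixed and small. Then $\|z\|_{L^1}\ge ct$, while oddness in $\eta$ gives $\|z\|_*\le Ct^2$. Apply Lemma 4.3 with $t=c\delta^{1/2}$.

(ii), (iii) Dilate the variables in Lemma 4.4 so that its conclusions hold on $Q$ and $\Phi$ maps the unit bidisc holomorphically into $\mathcal B(x_0,\varrho/2)$. Fix $\nu>\sqrt{8(\mu+1)}$.

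The set $\mathcal Z=\{\psi:0\le\sigma_0\psi\le|\xi|^\mu\}$ is convex and weakly compact in $L^2(Q)$. The minimax theorem and Lemma 4.2 give

$$\max_{\psi\in\mathcal Z}\ \inf_{q\in\mathcal H_L}\int_Q\psi(\sigma_0-q)=\inf_{q\in\mathcal H_L}\int_Q|\xi|^\mu(1-\sigma_0q)_+\ge e^{-\nu\sqrt L}.$$

Since $\|\psi\|_{L^1}\le1$, a maximizer satisfies

$$\|\psi\|_{L^1}\ge e^{-\nu\sqrt L},\qquad \sup_{q\in\mathcal H_0}\Big|\int_Q\psi q\Big|\le e^{-L}.$$

Let $z\,ds$ be the image of the measure $\pm c\,\psi\,d\xi\,d\eta$ under $\Phi$, with the sign from Lemma 4.4. For a small fixed $c$, that lemma gives $0\le\sigma z\le1$. No cancellation occurs in the image, so $\|z\|_{L^1}\ge ce^{-\nu\sqrt L}$. Moreover, $\|z\|_*\le ce^{-L}$. Apply Lemma 4.3 with $L=\log(C/\delta)$. □

The controls $\bar u$ and $\bar u+z$ are compatible with the same noisy measurement. Every reconstruction method therefore makes an error of at least half the stated bound on one of them.

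## 5. The exact rate for polygons

We now construct test functions that match Theorem 4.5(iii). For $\alpha>0$ put

$$b=e^{-\alpha},\qquad B(\zeta)=\frac{b-\zeta}{1-b\zeta},$$

and for $\rho\in[\alpha,\infty)^2$ define

$$G_\alpha(\rho)=\frac1{2\pi}\int_{-\pi}^\pi\big(-\log|B(e^{-\rho_1+i\varphi})|-\rho_2\big)_+\,d\varphi .$$

**Lemma 5.1.** *For every even $D\ge2$ there is a real polynomial $P_D$, of degree at most $D$ in each variable, such that for real $0<|\xi|,|\eta|\le1$,*

$$|P_D|\le4^D,\qquad \sigma_0P_D\ge-2^Db^{D^2}, \tag{16}$$

$$\sigma_0P_D\ge b^{D^2}\big(e^{D^2G_\alpha(\rho)-CD}-2^{D+1}\big), \tag{17}$$

*where $\rho=(\alpha-D^{-1}\log|\xi|,\ \alpha-D^{-1}\log|\eta|)$. The function $G_\alpha$ is nonincreasing in each variable. For $t\in(0,\infty)^2$,*

$$\liminf_{\alpha\to0}\frac{G_\alpha(\sqrt\alpha\,t)}{\alpha}\ge\Theta(t_1t_2),\qquad \Theta(r)=\frac1{2\pi}\int_{\mathbb R}\Big(\frac2{1+x^2}-r\Big)_+dx. \tag{18}$$

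*Proof.* Define

$$P(\xi,\eta)=\prod_{\zeta^D=\xi}\big[(b-\zeta)^D-\eta(1-b\zeta)^D\big]=(1-b^D\xi)^D\prod_{\zeta^D=\xi}\big(B(\zeta)^D-\eta\big).$$

This is a real polynomial of degree at most $D$ in each variable. Since $|B|\le1$ on the unit disc, $|P|\le4^D$ on the unit bidisc.

Let $\xi,\eta$ be real with $0<|\xi|,|\eta|<b^D$. The nonreal roots $\zeta$ occur in conjugate pairs, and each pair contributes a nonnegative factor. If $\xi<0$, there are no real roots, so $P\ge0$.

If $\xi>0$, the real roots are $\pm r$ with $r=\xi^{1/D}<b$. The factor for $-r$ is positive because $B(-r)>b$. Hence $P$ is a nonnegative multiple of $B(r)^D-\eta$.

It follows that $-\sigma_0P\ge0$ except where $\xi>0$ and $0<\eta<B(r)^D$. There we have $\eta\le|B(\zeta)|^D$ for every root, so

$$|P|\le\prod_\zeta2|b-\zeta|^D=2^D(b^D-\xi)^D\le2^Db^{D^2}.$$

Let $P_D(\xi,\eta)$ be the mean of $-P(b^D\lambda_1\xi,b^D\lambda_2\eta)$ over $\lambda\in[\frac12,1]^2$. Then (16) holds.

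We also have $-\sigma_0P\ge|P|-2^{D+1}b^{D^2}$. For a polynomial of degree at most $D$ in each variable, the mean modulus on $[\frac12,1]^2$ is at least $e^{-CD}$ times the maximum modulus on the unit torus, as an expansion in Legendre polynomials shows. To prove (17), it therefore suffices to compute the mean of $\log|P|$ on the torus with radii $e^{-D\rho_1},e^{-D\rho_2}$.

On the circle $|\zeta|=e^{-\rho_1}\le b$, the means of $\log|1-b\zeta|$ and $\log|B|$ are $0$ and $-\alpha$. Jensen's formula in $\eta$ thus gives the torus mean

$$\frac{D^2}{2\pi}\int_{-\pi}^\pi\max\big(\log|B(e^{-\rho_1+i\varphi})|,-\rho_2\big)\,d\varphi=D^2\big(G_\alpha(\rho)-\alpha\big).$$

This proves (17). It also proves the monotonicity of $G_\alpha$, since torus means of $\log|P|$ increase with the radii.

Finally,

$$-\log|B(\zeta)|=\frac12\log\Big(1+\frac{(1-b^2)(1-|\zeta|^2)}{|b-\zeta|^2}\Big).$$

For $\rho_1=\sqrt\alpha\,t_1$ and $\varphi=\sqrt\alpha\,t_1x$, this is asymptotic to $2\sqrt\alpha/(t_1(1+x^2))$ as $\alpha\to0$. Fatou's lemma gives (18). □

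**Theorem 5.2.** *Let $A=-\Delta$, and let $\Gamma_2$ lie in a plane and have constant outward normal. If $E$ is a simple polygon whose closure lies in $\Gamma_2\setminus\Gamma_1$, then*

$$\omega(\delta)=\exp\Big(-\big(2\sqrt2+o(1)\big)\sqrt{\log(1/\delta)}\Big)\qquad(\delta\to0).$$

*Proof.* Theorem 4.5(iii) gives the lower bound. For the upper bound, fix $0<\nu<\nu'<2\sqrt2$, and let $m$ be the number of vertices.

*Step 1. Choice of $\alpha$.* The function $\Theta$ is continuous and nonincreasing, is positive on $[0,2)$, and satisfies $\Theta(0)=1$. Put $\kappa=\frac12\Theta(\nu'^2/4)>0$. We claim that, for small $\alpha$ and all $\rho\in[\alpha,\infty)^2$ with $\rho_1+\rho_2\le\nu\sqrt\alpha+2\alpha$,

$$G_\alpha(\rho)\ge\kappa\alpha,\qquad\text{and}\qquad G_\alpha(\rho)\ge\Big(1-\frac\kappa{2m}\Big)\alpha\ \text{ if }\min_i\rho_i\le2\alpha. \tag{19}$$

Indeed, each such $\rho/\sqrt\alpha$ is dominated componentwise by one of finitely many fixed points $t\in(0,\infty)^2$ with $t_1+t_2=\nu'$. Monotonicity and (18) give the first inequality. For the second, use the points $(\tau,\nu')$ and $(\nu',\tau)$, where $\tau>0$ is so small that $\Theta(\tau\nu')>1-\kappa/(2m)$.

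Fix such an $\alpha$. Let $D$ be the largest even integer with $b^{D^2}\ge\delta$, and put

$$n=\nu\sqrt\alpha\,D=\nu\sqrt{\log(1/\delta)}+O(1).$$

*Step 2. A polynomial for the whole polygon.* For each edge $e$, choose a nonzero affine function $\ell_e$ vanishing on it, with $|\ell_e|\le1$ on $\Gamma_2$. At the $j$th vertex, let $\xi_j,\eta_j$ be the functions of the two incident edges. Choose their signs so that $\{\xi_j,\eta_j>0\}$ is the convex sector spanned by those edges.

For a given edge, the two sector rays lying along it cover the edge twice and the rest of its line once. Hence

$$\prod_e\operatorname{sgn}\ell_e\ \prod_j\sigma_0(\xi_j,\eta_j)$$

jumps exactly across $\partial E$, and so it equals $\pm\sigma$ a.e. With this sign, put

$$q=\pm\prod_e\ell_e\prod_jP_D(\xi_j,\eta_j).$$

Wherever $\sigma q<0$, at least one factor $P_D$ has the wrong sign. Therefore (16) gives

$$|q|\le e^{CD},\qquad \sigma q\ge-e^{CD}b^{D^2}\qquad\text{a.e. on }\Gamma_2. \tag{20}$$

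Let $\mathcal G$ be the part of $\Gamma_2$ where $|\xi_j\eta_j|\ge e^{-n}$ for all $j$. Its complement has measure at most $Cne^{-n}$. On $\mathcal G$, each $|\ell_e|$ is at least $e^{-n}$, and (19) applies to every factor $P_D$.

Since the vertices are distinct, at any point we have $\max(|\xi_j|,|\eta_j|)\ge c$ for all but at most one $j$. For large $D$, the second inequality in (19) thus applies to at least $m-1$ factors. By (17),

$$\sigma q\ge b^{D^2}e^{\kappa\alpha D^2/2-CD}\qquad\text{on }\mathcal G. \tag{21}$$

*Step 3. Harmonic extension.* Choose coordinates with $\Gamma_2\subset\{x_3=0\}$ and outward normal $e_3$, and let $\Delta'$ be the planar Laplacian. The polynomial

$$p=\sum_{k\ge0}(-1)^k\frac{x_3^{2k+1}}{(2k+1)!}(\Delta')^kq$$

is harmonic, belongs to $W$, and has flux $q$ on $\Gamma_2$.

The degree of $q$ is $O(D)$ and $\Gamma_2$ contains a disc, so (20) bounds the coefficients of $q$ by $e^{CD}$. The factorials produced by differentiation, divided by $(2k+1)!$, are also at most $e^{CD}$. Hence $\|p\|_{2,\Omega}\le e^{CD}$. For any admissible pair, (8) gives

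$$\int_{\Gamma_2}|z|\,\sigma q\,ds=\int_{\Gamma_2}zq\,ds\le e^{CD}\delta\le e^{CD}b^{D^2}.$$

Together with (20) and (21), this yields

$$\|z\|_{L^1(\Gamma_2)}\le Cne^{-n}+e^{CD-\kappa\alpha D^2/2}.$$

The last term is bounded by a positive power of $\delta$. Since $\nu<2\sqrt2$ was arbitrary, the theorem follows. □

## 6. The control problem and its finite element approximation

Suppose that (1) has a solution $\bar y$ with control $\bar u=1_E$, and that the measured data satisfy

$$\|g_D^\delta-g_D\|_{0,\Gamma_1}+\|g_N^\delta-g_N\|_{0,\Gamma_1}\le\delta .$$

Let $u^\epsilon$ be the control of a minimizer of (2), formed with these data, among the states whose control lies in $U_{ad}$.

For polyhedral $\Omega$ we also consider the scheme of [7]. Let $Y^h$ be the continuous piecewise linear space on a shape regular, quasi-uniform mesh that resolves $\Gamma_1$ and $\Gamma_2$. Let $Q_h$ be the $L^2(\Gamma_2)$ projection onto its traces. The discrete state $y_h(u)\in Y^h$ equals $Q_hu$ on $\Gamma_2$ and satisfies

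$$a(y_h(u),w_h)=(f,w_h)+\langle g_N^\delta,w_h\rangle_{\Gamma_1}\qquad\forall\,w_h\in Y^h\cap H^1_{\Gamma_2}.$$

Let $u_h^\epsilon\in U_{ad}$ minimize the corresponding functional. Denote by $e_h$ the forward error $\|y_h(\bar u)-g_D\|_{0,\Gamma_1}$ computed with exact data. It is independent of $\epsilon$ and $\delta$.

**Theorem 6.1.** *For $0\le\epsilon\le1$ both problems have minimizers, and every minimizer satisfies, respectively,*

$$\|u^\epsilon-\bar u\|_{L^1(\Gamma_2)}\le\omega\big(C(\delta+\sqrt\epsilon)\big),$$

$$\|u_h^\epsilon-\bar u\|_{L^1(\Gamma_2)}\le\omega\big(C(\delta+\sqrt\epsilon+h^{1/4}+e_h)\big).$$

*Proof.* Add to $\bar y$ the solution in $H^1_{\Gamma_2}$ with zero source and Neumann datum $g_N^\delta-g_N$. This gives a feasible state with $J^\epsilon\le C(\delta^2+\epsilon)$. The feasible set is closed and convex, and the sublevel sets of $J^\epsilon$ in it are bounded in $L^2(\Omega)\times L^2(\Gamma)$. Hence a minimizer exists. Its misfit is at most $C(\delta+\sqrt\epsilon)$, and (7)–(9) give the first estimate.

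A discrete minimizer exists because $U_{ad}$ is weakly compact. Write $u=u_h^\epsilon$ and $y_h=y_h(u)$. Comparison with $\bar u$ gives

$$\|y_h-g_D\|_{0,\Gamma_1}\le C(\delta+\sqrt\epsilon+e_h).$$

Extending $Q_hu$ by zero at the other nodes and using coercivity, we get $\|y_h\|_{1,\Omega}\le Ch^{-1/2}$. For $w\in W$ with $\|w\|_{2,\Omega}\le1$, Green's formula and (7) give

$$\begin{aligned}(y_h-\bar y,Aw)+\langle u-\bar u,\partial_{n_A}w\rangle_{\Gamma_2}
&=\big[a(y_h,w)-(f,w)-\langle g_N,w\rangle_{\Gamma_1}\big]\\
&\quad-\langle y_h-g_D,\partial_{n_A}w\rangle_{\Gamma_1}+\langle u,(I-Q_h)\partial_{n_A}w\rangle_{\Gamma_2}.\end{aligned}$$

Subtracting the Lagrange interpolant of $w$ bounds the bracket by $C(h^{1/2}+\delta)$. The flux of $w$ belongs to $H^{1/2}$ on each face, and hence to $H^{1/4}(\Gamma)$, so the last term is $O(h^{1/4})$. The second estimate now follows from (9). □

Under (H), the rates of Theorem 3.3 therefore apply to both schemes, and $\epsilon$ needs no lower bound in terms of $h$ or $\delta$. The other admissible set proposed in [7] behaves differently.

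**Theorem 6.2.** *Assume (H), and let $\tilde u^\epsilon$ be the control of a minimizer of (2) among all states, without the constraint (3). For small $\epsilon>0$, even with exact data,*

$$\|\tilde u^\epsilon-\bar u\|_{L^1(\Gamma_2)}\ge\frac c{\log(1/\epsilon)} .$$

*Proof.* Use the coordinates from the proof of Theorem 4.5(i). On a fixed small square $[-r,r]^2$ define

$$z\,ds=e^{-\lambda\eta^2}\sin(\lambda\eta)\,d\xi\,d\eta,$$

and let $z=0$ elsewhere. Then $|z|\le C$. Since $\int_0^re^{-\lambda\eta^2}\sin(\lambda\eta)\,d\eta\sim1/\lambda$ as $\lambda\to\infty$, we have $|\langle\bar u,z\rangle_{\Gamma_2}|\ge c/\lambda$.

Split the sine into two exponentials and shift the $\eta$-contours to $\operatorname{Im}\eta=\pm r/2$. This gives $\|z\|_*\le Ce^{-c\lambda}$.

Now vary the minimizer in the direction of the state provided by Lemma 4.3. The misfit of the minimizer is bounded, so the optimality condition gives $\epsilon|\langle\tilde u^\epsilon,z\rangle_{\Gamma_2}|\le Ce^{-c\lambda}$. Hence

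$$C\|\tilde u^\epsilon-\bar u\|_{L^1(\Gamma_2)}\ge\frac c\lambda-\frac C\epsilon e^{-c\lambda}.$$

Take $\lambda$ to be a large multiple of $\log(1/\epsilon)$. □
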